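\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in,top=.91in,bottom=.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ind}{\mathcal I}
\newcommand{\tr}{\top}

\title{\bfseries Exact Rate--Distortion Functions at Low Distortion\\ for Markov Sources with Forbidden Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gray's formula gives the Hamming rate--distortion function of a Markov source at low distortion, provided that every transition has positive probability. It fails as soon as one transition is forbidden. We find the exact solution without this restriction. For every irreducible finite-alphabet Markov source of finite order, the optimal reproduction law has exactly the support of the source on a range of steep slopes that does not depend on the block length. The rate on this range is given by a convergent power series. For the binary chain that forbids two consecutive ones, we express the rate and the limiting tilted-information variance through Shearer's polynomials from the Lov\'asz local lemma. These formulas hold on an explicit interval. It contains $0<D\le0.11$ for the chain of maximum entropy, and it fills a fraction $1-O(a^2)$ of the positive-rate range when a zero is followed by a one with small probability $a$. We also find the exponent of the number of Hamming balls needed to cover all words without consecutive ones, up to relative radius $(3-\sqrt3)/8$, and prove that the formula fails beyond this radius.
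\end{abstract}

\section{Introduction}
Suppose that a binary source never emits two ones in a row. An encoder that may make a few errors should be able to use this rule, since the errors seen from the decoder can never complete a forbidden pair. What is the least rate at which such a source can be reproduced with a given fraction of errors?

For a source with block law $P_K$, let $R_K(KD)$ be the least mutual information between $K$ source symbols and a reproduction at mean distortion at most $KD$. The rate--distortion function is $R(D)=\lim_K R_K(KD)/K$ \cite{berger71}. Each term in this limit is an optimization over exponentially many words. The classical case in which the limit can be evaluated is due to Gray \cite{gray70,gray71}. For a binary Markov chain with positive transition probabilities and entropy rate $H$,
\begin{equation}
 R(D)=H-h(D),\qquad 0\le D\le D_c,                         \label{eq:gray}
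\end{equation}
where $h$ is binary entropy and $D_c>0$. The right side is the Shannon lower bound. It is attained because the source can be written as a reproduction process plus independent bit errors. The same holds on larger alphabets.

Independent errors give every word positive probability. A source with a forbidden transition therefore has no such representation. For the source in the opening example, Section~\ref{sec:support} shows that
\begin{equation}
 R(D)\ge H-h(D)-\tfrac12\ln(1-D^2),\qquad 0<D\le\tfrac12 .   \label{eq:gap}
\end{equation}
Gray's interval is thus empty. The same obstruction affects run-length-limited sequences, random walks on graphs that are not complete, and lattice models with exclusion rules.

\paragraph{The weighting construction.}
Krishnamachari \cite{kri} organizes the block problems for a binary chain by the support of the optimal reproduction law. He obtains the rate and the tilted-information variance from a single normalizer. Gray's formula is the branch on which all $2^K$ words are reproduced. We study the branch on which the reproduction words are exactly the words that the source can emit. The optimality conditions are then two square linear systems, for the distortion kernel restricted to those words. The first system determines a \emph{weighting}, which depends only on the constraint. The second determines the reproduction law. The restricted kernel is not a tensor product, and its inverse has entries of both signs. Do both solutions remain positive as the block length grows? If so, can the weighting be found explicitly?

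\paragraph{Results.}
For the independent sets of any graph we invert the kernel exactly. The weighting is an independence polynomial at a negative argument, and the backward channel from the all-zero word is Shearer's extremal measure for the local lemma (Proposition~\ref{prop:weight}). For the chain in the opening example, this gives the rate and the limiting variance on an explicit distortion interval (Theorem~\ref{thm:golden}). It also solves the worst-case covering problem up to a sharp threshold (Theorem~\ref{thm:cover}).

Theorem~\ref{thm:general} answers the positivity question at steep slopes for all Markov fields with hard constraints on graphs of bounded degree, under a uniform bound on the effect of local changes. Corollary~\ref{cor:markov} then gives the counterpart of \eqref{eq:gray} for every irreducible finite-alphabet chain of finite order and positive entropy. Corollary~\ref{cor:walk} gives an explicit low-distortion formula for the simple random walk under absolute error. Table~\ref{tab:roadmap} lists the range of each result. None of them gives an entire rate--distortion curve.

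\begin{table}[htbp]\centering\small
\caption{Exact results and their ranges.}\label{tab:roadmap}
\begin{tabularx}{\linewidth}{@{}l X X@{}}\toprule
Source & Quantity & Range\\\midrule
Binary chain forbidding $11$ & Rate and variance, explicit & $0<D<D_*$, with $D_*$ explicit\\
All words avoiding $11$ & Covering exponent, elementary & $0<D\le(3-\sqrt3)/8$, sharp\\
Irreducible finite chain & Rate and variance, from convergent series & Sufficiently small $D$\\
Simple random walk & Rate under absolute error, explicit & Sufficiently small $D$\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{Relation to prior work.}
Avram and Berger \cite{avram} bounded Gray's critical distortion for general chains. Hajek and Berger \cite{hajek}, Newman \cite{newman}, and Bassalygo and Dobrushin \cite{bd} extended the decomposition into a reproduction and independent noise to random fields. These results concern equality in the Shannon lower bound. Outside that case, block computations give upper and lower bounds \cite{blahut,jalali,kri}. Solving the optimality conditions by matrix inversion is classical at a fixed alphabet size \cite{berger71}. The contribution here is to carry out the inversion, and prove positivity, at all block lengths at once. We know of no earlier exact rate--distortion formula for the sources of Theorem~\ref{thm:golden} and Corollary~\ref{cor:walk}. For the related problem of sending constrained inputs over a noisy channel, Han and Marcus \cite{han} obtained small-noise asymptotics.

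The term \emph{weighting} comes from Leinster's theory of the magnitude of a metric space \cite{leinster,lm}, where the magnitude is the total weight. Our upper bound for covering adapts the comparison between magnitude and maximum diversity in that theory. The two spaces for which we compute the weighting are median graphs, whose magnitude homology is studied in \cite{bk}. The triangular factorization in Proposition~\ref{prop:weight} is of the type used by Lindstr\"om \cite{lindstrom}. The polynomials it produces are those of Shearer \cite{shearer}; see also Scott and Sokal \cite{ss}. The induction in Appendix~\ref{app:invert} is a matrix version of Dobrushin's argument for polymer models \cite{dobrushin}. The mean-square comparison in Lemma~\ref{lem:cert} is taken from \cite[Appendix~B.3]{kri}.

\section{Block rate, tilted information, and weightings}\label{sec:setup}
Information is measured in nats. The reproduction alphabet $\mathcal Y$ is finite and contains the source alphabet. Distortion is additive over positions. The distortion between two letters is a nonnegative integer, which is zero exactly when the letters are equal. A word is \emph{admissible} if it has positive source probability, and $S$ denotes the set of admissible words of length $K$.

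\subsection{Two moments at a fixed multiplier}
For a multiplier $\tau\ge0$ put $u=e^{-\tau}$. A reproduction law $q$ has normalizer $Z_q(x)=\sum_yq(y)u^{d(x,y)}$. For $D>0$, rate--distortion duality gives \cite{berger71,blahut}
\begin{equation}
 F_K(\tau)=\min_q\E[-\ln Z_q(X)],\qquad
 R_K(KD)=\max_{\tau\ge0}\,[F_K(\tau)-\tau KD].               \label{eq:dual}
\end{equation}
The function $F_K$ is concave. The optimal normalizer $Z$ is unique on $S$, and a law $q$ with normalizer $Z$ is optimal if and only if it passes the column test
\begin{equation}
 c(y)=\sum_{x\in S}\frac{P_K(x)}{Z(x)}u^{d(x,y)}\le1\quad\text{for all }y,
 \qquad c(y)=1\quad\text{if }q(y)>0 .                       \label{eq:kkt}
\end{equation}
Following \cite{kri}, we call $\ell_{K,\tau}=-\ln Z$ the \emph{score}. If $\tau_K$ attains the maximum in \eqref{eq:dual}, the tilted information \cite{kv} is $\ell_{K,\tau_K}-\tau_KKD$. We write
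\[
 V(D)=\lim_{K\to\infty}\frac1K\Var[\ell_{K,\tau_K}(X)]
\]
when the limit exists. This is the variance limit of the block hierarchy in \cite{kri}.

In each application, $F_K/K$ converges on a half-line $\tau>\tau_0$ to a bounded, nonconstant, real-analytic function $f$. Being concave, such a function is strictly concave, and $f'$ decreases to zero. Concavity of $F_K$ makes the convergence locally uniform. At $D=f'(\tau)$ it also forces $\tau_K\to\tau$. Hence
\begin{equation}
 D=f'(\tau),\qquad R(D)=f(\tau)-\tau D                       \label{eq:param}
\end{equation}
describes $R$ on an interval with left endpoint zero. The next lemma passes to the limit in the variance.

\begin{lemma}[Sums of local terms]\label{lem:local}
Let $X$ be a stationary irreducible finite-alphabet Markov chain of finite order. Suppose that, on a compact interval of multipliers, the score differs from a constant plus
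\[
 \sum_{n\ge1}\ \sum_{i=1}^{K-n+1}g_{n,\tau}(X_i,\ldots,X_{i+n-1})
\]
by a term bounded in $L^2$ uniformly in $K$ and $\tau$. Suppose also that each $g_{n,\tau}$ is continuous in $\tau$ and that $\sum_nn\sup|g_{n,\tau}|<\infty$. Then $K^{-1}\Var\ell_{K,\tau}$ converges uniformly to a continuous function of $\tau$.
\end{lemma}
\begin{proof}
Let $g$ depend on $n$ consecutive symbols. Revealing these symbols one at a time writes a sum of at most $K$ shifts of $g$ as at most $n$ martingales, with increments bounded by $2\max|g|$, plus an additive functional of the state. Its standard deviation is at most $Cn\sqrt K\max|g|$, with $C$ depending only on the chain. After division by $\sqrt K$, the terms with $n>n_0$ therefore contribute uniformly little when $n_0$ is large. Up to a bounded error, the other terms form an additive functional of the finite chain of $n_0$-blocks. Its normalized variance converges to a quadratic form in the values of the functional.
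\end{proof}

\subsection{Reproduction on the support of the source}\label{sec:support}
To verify \eqref{eq:gap}, take $u=D/(1-D)$. Then $(1-D)^KZ$ is the law of a reproduction word after independent Bernoulli$(D)$ errors. This law gives the words avoiding $11$ mass at most $(1-D^2)^{\lfloor K/2\rfloor}$. Jensen's inequality bounds $\E\ln[(1-D)^KZ(X)/P_K(X)]$ by the logarithm of that mass. Substitution in \eqref{eq:dual} gives \eqref{eq:gap}.

Now let $A=[u^{d(x,y)}]_{x,y\in S}$ be the kernel restricted to admissible words. A \emph{weighting} is a vector $w$ on $S$ with $A^\tr w=\one$. We will also need the inequality at the remaining columns,
\begin{equation}
 \sum_{x\in S}w(x)u^{d(x,y)}\le1,\qquad y\notin S.            \label{eq:outside}
\end{equation}

\begin{lemma}[A certificate from the weighting]\label{lem:cert}
Let $w>0$ be a weighting that satisfies \eqref{eq:outside}. Let $\tilde P$ be a positive probability vector on $S$ such that $\tilde P/w=Aq$ for some $q\ge0$. Then $q$ is a probability vector, and
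\[
 \E\left[\Big(\ell_{K,\tau}(X)-\ln\frac{w(X)}{\tilde P(X)}\Big)^2\right]\le C-1,
 \qquad C=\max_{x\in S}\frac{P_K(x)}{\tilde P(x)}.
\]
If $\tilde P=P_K$, then $q$ is optimal and $\ell_{K,\tau}=-\ln P_K+\ln w$.
\end{lemma}
\begin{proof}
We have $\sum_yq(y)=w^\tr Aq=1$. Put $\xi=\ln(Z/Z_q)$. Averaging \eqref{eq:kkt} against $q$ gives $\E e^{-\xi}\le1$. Averaging the weighting equations and \eqref{eq:outside} against an optimal law gives $\E e^{\xi}\le C\sum_xw(x)Z(x)\le C$. Now use $\xi^2\le e^\xi+e^{-\xi}-2$.
\end{proof}

On this branch the backward channel is $\Prb(X=x\mid Y=y)=w(x)u^{d(x,y)}$. For unconstrained binary words, $w$ is constant and the channel consists of independent errors.

\section{Explicit results for words without adjacent ones}\label{sec:explicit}
This section uses binary Hamming distortion, with $0<u<1$ and
\[
 \delta=\frac u{1+u},\qquad t=1-2\delta=\tanh(\tau/2).
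\]

\subsection{The weighting of independent sets}
Identify a binary word on the vertices of a finite graph $G$ with its set of ones. Let $S$ be the family of independent sets, and let $\Ind(G,s)=\sum_{z\in S}s^{|z|}$ be the independence polynomial. For a set of vertices $x$, write $N[x]$ for $x$ together with its neighbors.

\begin{proposition}[Inverse of the restricted kernel]\label{prop:weight}
The matrix $A$ is positive definite. For a function $\phi$ on $S$, put $\hat\phi(z)=\sum_{x\subseteq z}(-u)^{|z\setminus x|}\phi(x)$. Then
\begin{equation}
 (A^{-1}\phi)(y)=\sum_{z\in S,\ z\supseteq y}\frac{(-u)^{|z\setminus y|}}{(1-u^2)^{|z|}}\,\hat\phi(z),
 \qquad \phi^\tr A^{-1}\phi=\sum_{z\in S}\frac{\hat\phi(z)^2}{(1-u^2)^{|z|}}.   \label{eq:inverse}
\end{equation}
The weighting satisfies \eqref{eq:outside} strictly, and
\begin{equation}
 w(x)=(1-\delta)^{|x|}\,\Ind(G-N[x],-\delta),\qquad \sum_{x\in S}w(x)=\Ind(G,t).   \label{eq:w}
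\end{equation}
\end{proposition}
\begin{proof}
Take tensor powers of
\[
 \begin{pmatrix}1&u\\u&1\end{pmatrix}
 =\begin{pmatrix}1&0\\u&1\end{pmatrix}
  \begin{pmatrix}1&0\\0&1-u^2\end{pmatrix}
  \begin{pmatrix}1&u\\0&1\end{pmatrix}.
\]
For all binary words $x,y$ this gives
\begin{equation}
 u^{d(x,y)}=\sum_{z\subseteq x\cap y}u^{|x\setminus z|}(1-u^2)^{|z|}u^{|y\setminus z|}.   \label{eq:ldl}
\end{equation}
Subsets of independent sets are independent, so the factorization survives restriction to $S$. Thus $A=\Lambda\Sigma\Lambda^\tr$, where $\Lambda(x,z)=u^{|x\setminus z|}\one\{z\subseteq x\}$ and $\Sigma$ is diagonal with entries $(1-u^2)^{|z|}$. Inclusion--exclusion gives $\Lambda^{-1}\phi=\hat\phi$, which proves \eqref{eq:inverse}. For $\phi=\one$ we have $\hat\phi(z)=(1-u)^{|z|}$, and \eqref{eq:w} follows. Finally, $\Sigma\Lambda^\tr w=\Lambda^{-1}\one$. For any binary word $y$, equation \eqref{eq:ldl} then gives
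\[
 \sum_{x\in S}w(x)u^{d(x,y)}=\sum_{z\in S,\ z\subseteq y}(1-u)^{|z|}u^{|y\setminus z|}.
\]
This is the probability that $y$ becomes independent when each of its ones is deleted with probability $u$. It is less than one for $y\notin S$.
\end{proof}

At the all-zero reproduction the backward channel has masses $\delta^{|x|}\Ind(G-N[x],-\delta)$. When they are nonnegative, they form Shearer's measure \cite{shearer,ss}. Under this measure each bit is one with probability $\delta$, nonadjacent groups of bits are independent, and adjacent ones never occur. It takes the place of the independent errors in Gray's theorem.

For a path, define $U_0=U_1=1$ and $U_l=U_{l-1}-\delta U_{l-2}$. For $l\ge1$, $U_l$ is the value of $\Ind(\cdot,-\delta)$ on a path with $l-1$ vertices. Append a zero to an admissible word $x$ and parse the result into tiles $0$ and $10$:
\begin{equation}
 x0=0^{l_0}(10)\,0^{l_1}(10)\cdots(10)\,0^{l_k},\qquad k=|x|,\qquad
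 w(x)=(1-\delta)^k\prod_{j=0}^kU_{l_j}.                      \label{eq:parse}
\end{equation}
For $\delta<1/4$ the recursion is solved by a parameter $0<\theta<1$:
\begin{equation}
 \delta=\frac{\theta}{(1+\theta)^2},\qquad u=\frac\theta{1+\theta+\theta^2},\qquad
 U_l=\frac{1-\theta^{l+1}}{(1-\theta)(1+\theta)^l}.           \label{eq:theta}
\end{equation}
At $\delta=1/4$ we have $U_l=(l+1)2^{-l}$. For $\delta>1/4$ we have $U_l=\delta^{l/2}\sin((l+1)\vartheta)/\sin\vartheta$ with $\cos\vartheta=1/(2\sqrt\delta)$, so some $U_l$ is negative. The weighting is therefore positive at every length exactly when $\delta\le1/4$.

\subsection{Rate and variance of the golden-mean chain}
Consider the stationary chain with transition matrix and parameters
\[
 \begin{pmatrix}1-a&a\\1&0\end{pmatrix},\qquad 0<a<1,\qquad
 \pi_1=\frac a{1+a},\qquad H=\frac{h(a)}{1+a},\qquad \lambda=\frac a{(1-a)^2}.
\]
This is the edge $b=1$ of the parameter square in \cite{kri}. Its rate reaches zero at $D_0=\pi_1$. The chain of maximum entropy has $\lambda=1$. The number $L$ of tiles $0$ between successive tiles $10$ has law $\Prb(L=l)=a(1-a)^l$ for $l\ge0$. Put
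\[
 \theta_*=\frac{\lambda}{1+\lambda+4\lambda^2}\quad(\lambda\ne1),\qquad
 \theta_*=0.28\quad(\lambda=1).
\]

\begin{theorem}[Golden-mean source]\label{thm:golden}
Let $0<\theta<\theta_*$, with $\delta$, $u$ and $U_l$ given by \eqref{eq:theta}. Define
\begin{align}
 f&=H+\pi_1\,\E\ln[(1-\delta)U_L],                              \label{eq:f}\\
 D&=\pi_1-\frac{1+\theta+\theta^2}{1-\theta^2}
   \left[\frac{\pi_1}{1-\theta}-\frac\theta{1+\theta}
        -\pi_1\,\E\frac{(L+1)\theta^{L+1}}{1-\theta^{L+1}}\right].  \label{eq:D}
\end{align}
As $\theta$ increases, $D$ increases through an interval $(0,D_*)$. On this interval
\begin{equation}
 \boxed{\quad R(D)=f+D\ln u,\qquad
 V(D)=\pi_1\Var\big[\ln U_L-L\,(f+\ln(1-a))\big]>0 .\quad}        \label{eq:golden}
\end{equation}
\end{theorem}
\begin{proof}
Counting transitions shows that $P_K(x)$ is proportional to $\lambda^{|x|}(1-a)^{x_1+x_K}$ on $S$. Let $\tilde P(x)$ be proportional to $\lambda^{|x|}$. The ratio of these laws lies between $(1-a)^2$ and $(1-a)^{-2}$. Since $\sum_jl_j=K+1-2k$, equations \eqref{eq:parse} and \eqref{eq:theta} give
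\begin{equation}
 \frac{\tilde P(x)}{w(x)}\ \propto\ (u\kappa)^{k}\prod_{j=0}^k\frac1{1-\theta^{l_j+1}},
 \qquad \kappa=\frac{\lambda(1-\theta)}\theta .                \label{eq:ratio}
\end{equation}
Appendix~\ref{app:positive} proves that $A^{-1}(\tilde P/w)>0$ at every length. By Proposition~\ref{prop:weight} and Lemma~\ref{lem:cert}, the score differs from $\ln(w/\tilde P)$ by a term bounded in $L^2$, uniformly in $K$ and $\theta$.

Gaps of $l$ tiles occur with frequency $\pi_1\Prb(L=l)$. The two end gaps have geometric tails, and $|\ln U_l|\le l\ln2$. Hence $F_K/K\to f$. Using $\E(L+2)=1/\pi_1$, we can write
\[
 f=H-\ln(1+\theta)+\pi_1\Big[\tau+\ln\frac\theta{1-\theta}+\E\ln(1-\theta^{L+1})\Big].
\]
This function is analytic. By \eqref{eq:f} it is less than $H$ and tends to $H$ as $\theta\to0$. Since $d\ln\theta/d\tau=-(1+\theta+\theta^2)/(1-\theta^2)$, its derivative in $\tau$ is \eqref{eq:D}. Equation~\eqref{eq:param} gives the rate.

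By \eqref{eq:ratio}, the score has the form required in Lemma~\ref{lem:local}. Each one contributes $-\ln(u\kappa)$, and each occurrence of $10^{l+1}1$ contributes $\ln(1-\theta^{l+1})$. We may therefore compute $V(D)$ at the limiting multiplier. Successive cycles $(10)0^L$ are independent. A cycle has length $L+2$ and adds
\[
 Y=\ln[(1-\delta)U_L]-\ln[a(1-a)^L]
\]
to $\ln(w/P_K)$. The renewal--reward formula gives the limiting variance $\pi_1\Var[Y-(L+2)f]$, which is \eqref{eq:golden}. It is positive because $\ln U_l$ is not affine in $l$.
\end{proof}

For the chain of maximum entropy, $H=0.4812$, $D_0=0.2764$ and $D_*=0.1150$. At $\theta=1/4$ the theorem gives $D=0.1053$ and $R(D)=0.2028$, while the Shannon lower bound is $0.1447$. The variance there is $0.0089$. This source has varentropy rate zero, so all of its variance comes from the weighting. On Gray's interval, by contrast, the variance equals the varentropy rate \cite{kri}.

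For sparse sources the theorem covers nearly the whole curve. As $a\to0$ we have $\theta_*=a+a^2-4a^3+O(a^4)$, and the bracket in \eqref{eq:D} at $\theta_*$ is $6a^3+O(a^4)$. Thus
\[
 D_*/D_0=1-6a^2+O(a^3).
\]
At $a=0.1$ the endpoints are $D_*=0.0843$ and $D_0=0.0909$.

\subsection{Covering every admissible word}
Let $M_K(D)$ be the least number of Hamming balls of radius $KD$, with arbitrary binary centers, that cover all words of length $K$ avoiding $11$. This is the worst-case form of the compression problem. For a path $G$ on $K$ vertices, the two-term recursion for $\Ind$ shows that $K^{-1}\ln\Ind(G,t)$ converges to
\[
 \Phi(\tau)=\ln\frac{1+s}2,\qquad s=\sqrt{1+4t}=\sqrt{5-8\delta},\qquad
 \text{with}\quad\Phi'(\tau)=\frac{4\delta(1-\delta)}{s(1+s)} .
\]
The function $\Phi$ is an increasing concave function of $\tanh(\tau/2)$, so it is strictly concave. Its derivative decreases from $1/2$ to $0$ and equals $(3-\sqrt3)/8$ at $\delta=1/4$.

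\begin{theorem}[Covering exponent and its threshold]\label{thm:cover}
For $0<D<1/2$ let $\tau$ solve $\Phi'(\tau)=D$. If $D\le(3-\sqrt3)/8$, then
\[
 \lim_{K\to\infty}\frac1K\ln M_K(D)=\Phi(\tau)-\tau D .
\]
If $D>(3-\sqrt3)/8$, the upper limit is strictly less than $\Phi(\tau)-\tau D$.
\end{theorem}
\begin{proof}
Suppose first that $\delta\le1/4$, so that $w>0$. By the weighting equations and \eqref{eq:outside}, a ball of radius $KD$ has weight at most $e^{\tau KD}$. The total weight is $\Ind(G,t)$, which proves the lower bound.

For the upper bound, let $F_k^*$ be the largest value of $F_k$ over all source laws on the words of length $k$ that avoid $11$. Put $f^*=\limsup_kF_k^*/k$. The type covering lemma \cite[Lemma~9.1]{ck} covers the length-$n$ sequences of any type with $\exp(nR+o(n))$ distortion balls, uniformly in the type, where $R$ is the rate--distortion function of that type. Apply it with $k$-blocks as letters and describe any leftover symbols exactly. By \eqref{eq:dual}, the upper limit of $K^{-1}\ln M_K(D)$ is at most $\max_{\tau'}[F_k^*(\tau')/k-\tau'D]$. The functions $F_k^*/k$ are $1$-Lipschitz and take values in $[0,\ln2]$. Letting $k$ grow gives
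\begin{equation}
 \limsup_{K\to\infty}\frac1K\ln M_K(D)\le\max_{0\le\tau'\le(\ln2)/D}\,[f^*(\tau')-\tau'D].  \label{eq:coverup}
\end{equation}

Fix a positive multiplier and a law $P$ on these words, and put $\nu=P/Z$. Jensen's inequality gives $e^{F_k}\le\nu^\tr\one$. The column test gives $\nu^\tr A\nu\le\nu^\tr\one$. For any function $\phi\ge1$, Cauchy--Schwarz gives $(\nu^\tr\one)^2\le(\nu^\tr\phi)^2\le(\nu^\tr A\nu)(\phi^\tr A^{-1}\phi)$. Therefore
\begin{equation}
 F_k^*\le\ln(\phi^\tr A^{-1}\phi)\qquad\text{whenever }\phi\ge1 .   \label{eq:test}
\end{equation}
The choice $\phi=\one$ gives $f^*\le\Phi$, and the first assertion follows from \eqref{eq:coverup}. Appendix~\ref{app:sharp} shows that $f^*(\tau)<\Phi(\tau)$ when $1/4<\delta<1/2$. Since $\tau$ is the only maximizer of $\Phi(\tau')-\tau'D$, the second assertion follows too.
\end{proof}

The lower bound applies equally to fractional covers. Up to the threshold, the theorem therefore also gives the exact exponent of the generalized sphere-packing bound \cite{fvy} for codes that avoid $11$ and correct $KD$ errors.

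\section{Rate and variance under arbitrary local constraints}\label{sec:general}
For a general constraint the triangular factorization is unavailable, and $A$ need not be symmetric. We instead give each position its own complex kernel parameter and show that the solutions of both linear systems have no zeros near the origin.

\subsection{One branch at every block length}
Let the positions be the vertices of a finite graph of maximum degree at most $\Delta$, where $\Delta\ge2$. Suppose that
\[
 P(x)\propto\prod_Cp_C(x_C),\qquad p_C\ge0,
\]
where the product runs over cliques. The zeros of the factors determine $S$; they also exclude letters outside the source alphabet. We assume the following for some $m\ge1$.
\begin{quote}
(H) For every reproduction word $y$ and every set of positions $J$, at most $m^{|J|}$ admissible words agree with $y$ outside $J$. The probabilities of any two of them have ratio at most $m^{|J|}$.
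\end{quote}
For a fixed alphabet and a fixed finite list of factors, (H) holds with $m$ independent of the size of the graph. Put $C_\Delta=3\cdot2^{\Delta+2}\Delta^2$ and $u_0=(8m^2C_\Delta^3)^{-1}$.

\begin{theorem}[The low-distortion branch]\label{thm:general}
Assume \textup{(H)} and let $0<u<u_0$. Then $A$ is invertible and its weighting $w$ is positive. The unique optimal reproduction law is $q=A^{-1}(P/w)$, and its support is exactly $S$. The score is
\begin{equation}
 -\ln P(x)+\ln w(x),\qquad \ln w(x)=\sum_{\gamma}\omega_\gamma(x,u),   \label{eq:cluster}
\end{equation}
where $\gamma$ runs over the nonempty connected sets of positions. Each $\omega_\gamma$ is analytic on $|u|<u_0$ and satisfies $|\omega_\gamma|\le(|u|/u_0)^{|\gamma|}$. It is determined by the distortion measure, the letters of $x$ on $N[\gamma]$, and the zero patterns of the factors whose cliques meet $\gamma$.
\end{theorem}

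Call two sets of positions \emph{separated} if they are disjoint and no edge joins them. For a vector $\mathbf u=(u_i)$, let $\mathbf u_J$ be obtained by setting the coordinates outside $J$ to zero. A scalar- or matrix-valued function $\Xi$ \emph{factorizes} if $\Xi(0)=1$ and $\Xi(\mathbf u_{J\cup J'})=\Xi(\mathbf u_J)\Xi(\mathbf u_{J'})$ for all separated $J,J'$. For matrices, we use the larger of the maximum absolute row sum and the maximum absolute column sum as the norm. This norm is submultiplicative.

\begin{lemma}[Inversion of a factorizing function]\label{lem:invert}
Let $\Xi$ be holomorphic and factorize for $\max_i|u_i|<\rho$. Suppose that $\|\Xi(\mathbf u_J)\|\le C^{|J|}$ there for every $J$, with $C\ge1$. For $\max_i|u_i|<\rho/(CC_\Delta)$, every $\Xi(\mathbf u_J)$ is invertible, and
\[
 \|\Xi(\mathbf u_{J\setminus\{i\}})^{-1}\Xi(\mathbf u_J)-1\|\le\tfrac12\quad(i\in J),\qquad
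 \|\Xi(\mathbf u_J)^{-1}\|\le2^{|J|}.
\]
\end{lemma}
Appendix~\ref{app:invert} proves the lemma. We apply it three times: to the kernel, to the weighting, and to the reproduction law.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Local matrices.} Call a matrix $B$ indexed by $S$ \emph{local to $J$} if $B(x,y)=0$ unless $x$ and $y$ agree outside $J$, and if for such pairs $B(x,y)$ depends only on their letters in $N[J]$. Such a matrix is block diagonal, with one block for each configuration outside $J$. Every clique that meets $J$ lies in $N[J]$. The admissible fillings of $J$, and the block itself, thus depend only on the letters in $N[J]\setminus J$. Products, transposes and inverses therefore preserve locality to $J$.

Let $B$ and $B'$ be local to separated sets $J$ and $J'$. Suppose that $x,y\in S$ agree outside $J\cup J'$, and let $z$ equal $y$ on $J$ and $x$ elsewhere. No clique meets both sets, so $z\in S$ and $(BB')(x,y)=B(x,z)B'(z,y)$. Changing $J'$ first gives the same two factors, because $J'$ is disjoint from $N[J]$ and $J$ from $N[J']$. For the same reason, $B'\one$ is unaffected by changes in $J$. Hence
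\begin{equation}
 BB'=B'B,\qquad (BB'\one)(x)=(B\one)(x)\,(B'\one)(x).         \label{eq:commute}
\end{equation}

\emph{Positivity.} Put $A(\mathbf u)(x,y)=\prod_iu_i^{d(x_i,y_i)}$, with $0^0=1$. The matrix $A(\mathbf u_J)$ is local to $J$, and the preceding product formula shows that $A$ factorizes. By (H), $\|A(\mathbf u_J)\|\le m^{|J|}$ on the unit polydisc. Lemma~\ref{lem:invert} gives $\|A(\mathbf u_J)^{-1}\|\le2^{|J|}$ on the polydisc of radius $\rho_1=1/(mC_\Delta)$.

Fix $x\in S$. The function $w(x;\mathbf u)=((A(\mathbf u)^\tr)^{-1}\one)(x)$ factorizes by \eqref{eq:commute}, and $|w(x;\mathbf u_J)|\le2^{|J|}$. The lemma gives $|w(x;\mathbf u_J)|\ge2^{-|J|}$ on the polydisc of radius $\rho_2=\rho_1/(2C_\Delta)$.

On this polydisc define
\[
 Q(\mathbf u)=\operatorname{diag}(P)^{-1}A(\mathbf u)^{-1}\operatorname{diag}(P)\;
              \operatorname{diag}(w(\cdot\,;\mathbf u))^{-1}.
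\]
Conjugation by $\operatorname{diag}(P)$ preserves locality, since the factors away from $J$ cancel. Thus $Q(\mathbf u_J)$ is a product of two matrices local to $J$. By \eqref{eq:commute}, $Q$ factorizes, and so does $(Q(\mathbf u)\one)(y)$ for each $y\in S$. Condition (H) bounds this scalar function at $\mathbf u_J$ by $(4m)^{|J|}$. By the lemma it has no zero in the polydisc of radius $\rho_2/(4mC_\Delta)=u_0$. When all $u_i$ equal $u$, it is $q(y)/P(y)$. Both this ratio and $w(x)$ are real for real $u$ and equal one at $u=0$. They are therefore positive for $0<u<u_0$.

\emph{Inadmissible columns.} Let $y\notin S$. Call a clique \emph{bad} if its factor vanishes at $y$, and let $T$ be the union of the bad cliques. Given $x\in S$, let $J$ be the union of those components of $\{i:x_i\ne y_i\}$ that meet $T$. Every bad clique meets $J$. Hence $T\subseteq N[J]$ and $|J|\ge n_0:=\lceil|T|/(\Delta+1)\rceil\ge1$.

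Let $x'$ equal $x$ on $J$ and $y$ elsewhere. A clique meets at most one component. If it meets $J$, then $x'=x$ on it. Otherwise it is not bad and $x'=y$ on it. Thus $x'\in S$, and $d(x,y)=d(x,x')+d(x',y)$. Sum first over the words $x$ that give the same $x'$. Positivity of $w$, the weighting equation at $x'$, and (H) give
\[
 \sum_{x\in S}w(x)u^{d(x,y)}\le\sum_{x'}u^{d(x',y)}\le\sum_J(mu)^{|J|}.
\]
The last sum runs over sets of size at least $n_0$ whose components all meet $T$. A vertex lies in at most $\Delta^{2n}$ connected sets of size $n$, as one sees by walking around a spanning tree. With $s=1/(2\Delta^2)$, it follows that
\[
 \sum_Js^{|J|}\le\prod_{i\in T}\Big(1+\sum_{\gamma\ni i}s^{|\gamma|}\Big)\le2^{|T|}\le2^{(\Delta+1)n_0}.
\]
Since $u<\rho_1$, the column sum is at most $(2^{\Delta+1}mu/s)^{n_0}\le1/3$. Lemma~\ref{lem:cert} now shows that $q$ is optimal and gives the score. Every optimal law is supported on $S$ by \eqref{eq:kkt}, so invertibility of $A$ gives uniqueness.

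\emph{The expansion.} On the polydisc of radius $\rho_2$, take the branch of $\ln w(x;\mathbf u)$ that vanishes at zero. It is additive over separated sets. The ratio bound in Lemma~\ref{lem:invert} gives $|\ln w(x;\mathbf u_J)|\le|J|\ln2$. Define
\[
 \omega_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\ln w(x;\mathbf u_{J'}).
\]
These terms sum to $\ln w$, and by additivity they vanish unless $J$ is nonempty and connected. Their stated dependence follows from locality. Each is bounded by $4^{|J|}$ and vanishes when $u_i=0$ for some $i\in J$. The Schwarz lemma in each variable gives $|\omega_J|\le\prod_{i\in J}(4|u_i|/\rho_2)$. Since $u_0\le\rho_2/4$, this completes the proof.
\end{proof}

\subsection{Stationary Markov sources}
Let $X$ be a stationary finite-alphabet chain of order $r$, irreducible on its admissible $r$-blocks, with entropy rate $H>0$. Join positions at distance at most $r$, so that $\Delta=2r$. If $p_*$ is the least positive transition or $r$-block probability, then (H) holds at every length $K>r$ with $m=\max(|\mathcal Y|,p_*^{-r-1})$. Away from the first and last $r$ positions, the terms $\omega_\gamma$ are shift invariant and do not depend on $K$. Using these interior terms, put
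\[
 \psi(u)=\sum_{\gamma:\,\min\gamma=0}\E\,\omega_\gamma(X,u).
\]
Each Taylor coefficient of $\psi$ is a finite sum, since $\omega_\gamma=O(u^{|\gamma|})$.

Let $k$ be the least positive distortion between two admissible words that agree in their first and last $r$ symbols. Such pairs exist. Because $H>0$, some state lies on two closed walks with different first steps, and these can be traversed in either order. The two words of a minimal pair differ on a connected set of at most $k$ positions. Let $\beta>0$ be the mean number, per position, of admissible alterations $x'$ of the source path with $d(x',X)=k$.

\begin{corollary}[Gray's theorem with forbidden transitions]\label{cor:markov}
The function $\psi$ is analytic for $|u|<u_0/r$. As $u$ runs through $(0,u_0/r)$, the equations
\[
 D=-u\psi'(u),\qquad R(D)=H+\psi(u)+D\ln u
\]
give the rate--distortion function on an interval $(0,D_1)$. On this interval $V(D)$ exists and equals $\lim_KK^{-1}\Var[-\ln P_K(X)+\ln w(X)]$ at the corresponding $u$. As $D\to0$,
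\begin{equation}
 R(D)=H-\frac Dk\ln\frac{ek\beta}D+O(D^{1+1/k}).              \label{eq:small}
\end{equation}
\end{corollary}
\begin{proof}
There are $r^{n-1}$ connected sets of size $n$ with a given least element. The series for $\psi$ therefore converges geometrically. The terms of \eqref{eq:cluster} that meet the first or last $r$ positions have a bounded sum. Hence $F_K/K\to H+\psi(u)$, and the score has the form required in Lemma~\ref{lem:local}.

The sum of the interior terms is $\ln w(x;\mathbf u_J)$, where $J$ is the set of interior positions. The off-diagonal entries of $A(\mathbf u_J)$ are $O(u^k)$. The Taylor series of this logarithm thus starts with $-u^k$ times the number of interior alterations of $x$ at distortion $k$. Averaging the coefficients and dividing by $K$ gives $\psi(u)=-\beta u^k+O(u^{k+1})$. In particular $\psi$ is not constant, so \eqref{eq:param} and Lemma~\ref{lem:local} give the rate and variance. Eliminating $u$ from $D=k\beta u^k(1+O(u))$ gives \eqref{eq:small}.
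\end{proof}

For a binary chain with positive transitions under Hamming distortion, $\psi(u)=-\ln(1+u)$ and we recover \eqref{eq:gray} near zero. In general, at a fixed multiplier, the correction to the entropy is the mean of a function that is the same for all sources with the same admissible words.

\subsection{The simple random walk under absolute error}
The constant $u_0$ does not involve the alphabet size except through (H). It therefore applies to the walk with $X_0=0$ and independent fair steps $\pm1$, reproduced by integers under $d(x,y)=\sum_{i=1}^K|x_i-y_i|$. Clipping reproductions to $[-K,K]$ makes the alphabet finite, and (H) holds with $\Delta=m=2$. We again define $R(D)$ as the limit of the normalized block rates.

\begin{corollary}[Simple random walk]\label{cor:walk}
For $0<u<u_0$, the rate is given by \eqref{eq:param} with
\[
 f(\tau)=\ln2+\sum_{n\ge1}2^{-n-2}\ln U_{n+1},
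\]
where the polynomials $U_l$ are evaluated at $\delta=u^2/(1+u^2)$.
\end{corollary}
\begin{proof}
Call $i\ge1$ a \emph{turn} of a path $x$ if $i=K$ or $x_{i-1}=x_{i+1}$. At a turn, $x_i$ can be reflected to $2x_{i-1}-x_i$. Reflections at a set $J$ of pairwise nonadjacent turns generate a cube of $2^{|J|}$ admissible paths. We claim that $w(x)$ is the sum of $(-\delta)^{|J|}$ over the cubes containing $x$.

Fix $y\in S$. By parity, each reflection changes the distance to $y$ by two. A cube whose farthest vertex from $y$ is $z$ contributes
\[
 (-\delta)^{|J|}(1+u^{-2})^{|J|}u^{d(z,y)}=(-1)^{|J|}u^{d(z,y)}
\]
to the proposed column sum. For fixed $z$, the set $J$ consists of turns whose reflection moves toward $y$. No two such turns are adjacent, since otherwise $y$ would have a step of size at least three. Thus $J$ ranges over all subsets of these turns. If $z\ne y$, there is at least one of them. Indeed, if $z_i>y_i$ somewhere, choose such an $i$ with $z_i$ largest. The neighboring values of $z$ are lower, so the reflection at $i$ moves down. The case $z_i<y_i$ is symmetric. The alternating sum over $J$ therefore vanishes unless $z=y$, which proves the claim.

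It follows that $w(x)$ is the product of $U_{n+1}$ over the maximal runs of turns, where $n$ is the length of the run. The turn indicators before position $K$ are independent fair bits, so runs of length $n$ have frequency $2^{-n-2}$. Theorem~\ref{thm:general} gives $F_K/K\to f$, which is analytic and nonconstant.
\end{proof}

\section{What remains at higher distortion}
For covering, the formula stops exactly where the weighting ceases to be positive. For a given Markov source, the reproduction law can lose a word earlier. The value $D_*$ in Theorem~\ref{thm:golden} comes from a sufficient condition, and we have not determined the largest distortion at which \eqref{eq:golden} holds. The general constant $u_0$ is much more conservative.

The variance $V(D)$ computed here is an informational quantity. Its identification with the second-order coding rate, which \cite{kri} conjectures for symmetric binary chains, is a separate question that this paper does not address.

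\appendix
\section{Calculations for words without adjacent ones}
\subsection{Positivity of the reproduction law}\label{app:positive}
We prove that $q=A^{-1}(\tilde P/w)$ is positive for $0<\theta\le\theta_*$ and every $K$.

\paragraph{A product formula.}
Write the right side of \eqref{eq:ratio} as $u^{|x|}g(x)$. By \eqref{eq:inverse}, $q(y)$ is a positive multiple of
\begin{equation}
 \sum_{z\in S,\ z\supseteq y}(-\varepsilon)^{|z\setminus y|}\sum_{x\subseteq z}(-1)^{|z\setminus x|}g(x),
 \qquad \varepsilon=\frac{u^2}{1-u^2}=\frac{\theta^2}{(1+\theta)^2(1+\theta^2)}.   \label{eq:double}
\end{equation}
For a summable sequence $v=(v_j)_{j\ge0}$ put
\[
 \sigma(v)=\sum_jv_j,\qquad(\mathsf Tv)_j=\theta^jv_j,\qquad
 \mathsf Bv=\kappa\,\sigma(v)\,\mathbf e,\qquad \mathbf e=(\theta^j)_{j\ge0}.
\]
Then $\sigma(\mathsf T^l\mathbf e)=1/(1-\theta^{l+1})$. To obtain $g(x)$, start from $\mathbf e$ and read the tiles of \eqref{eq:parse}, applying $\mathsf T$ for $0$ and $\mathsf B$ for $10$. Finish by applying $\sigma$.

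Deleting a one replaces a tile $10$ by two tiles $0$. The inner sum in \eqref{eq:double} is thus computed from the tiles of $z$, with $\mathsf N=\mathsf B-\mathsf T^2$ in place of $\mathsf B$. The words $z\supseteq y$ arise by merging disjoint pairs of adjacent tiles $0$ of $y$ into tiles $10$, and each merged pair carries $-\varepsilon\mathsf N$. Consequently \eqref{eq:double} is computed from the tiles of $y$ as follows. A tile $10$ applies $\mathsf N$. A maximal run of $l$ tiles $0$ sends $v$ to $v^{(l)}$, where
\begin{equation}
 v^{(-1)}=0,\qquad v^{(0)}=v,\qquad v^{(l)}=\mathsf Tv^{(l-1)}-\varepsilon\mathsf Nv^{(l-2)}.   \label{eq:run}
\end{equation}
It suffices to find a cone that contains $\mathbf e$, is preserved by these maps, and has $\sigma>0$ throughout.

\paragraph{An invariant cone.}
Put $\sigma^\pm(v)=\sum_{j\ge1}\max(\pm v_j,0)$. For $b_+>0$ and $0<b_-<1$ let
\[
 \mathcal C=\{v:\ v_0>0,\ \sigma^+(v)\le b_+v_0,\ \sigma^-(v)\le b_-v_0\},\qquad \mu=\frac1{1-b_-}.
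\]
On $\mathcal C$ we have $v_0/\mu\le\sigma(v)\le(1+b_+)v_0$ and $\sigma(v)\ge\sigma^+(v)$. Suppose that for some $0<r<1$, with $\alpha=\theta/r+\varepsilon\theta^2/r^2$,
\begin{align}
 \varepsilon[\kappa(1+b_+)-1]&\le r(1-r),                       \label{eq:c1}\\
 \varepsilon\lambda(1+b_+)&\le r^2b_-(1-\alpha),                \label{eq:c2}\\
 \lambda+\theta^2(\mu-1)&\le b_+(\kappa-\mu).                   \label{eq:c3}
\end{align}
These inequalities imply $\alpha<1$ and $\kappa>\mu>1$. We use the identity $\kappa\sum_{j\ge1}\theta^j=\lambda$. It gives $\sigma^+(\mathbf e)=\lambda/\kappa\le b_+$, so $\mathbf e\in\mathcal C$.

Let $v\in\mathcal C$. Then $(\mathsf Nv)_0\ge(\kappa-\mu)\sigma(v)>0$. For $j\ge1$, the coordinate $(\mathsf Nv)_j=\theta^j(\kappa\sigma(v)-\theta^jv_j)$ is nonnegative because $v_j\le\sigma(v)$. These coordinates sum to at most
\[
 \lambda\sigma(v)+\theta^2\sigma^-(v)\le[\lambda+\theta^2(\mu-1)]\sigma(v).
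\]
By \eqref{eq:c3}, $\mathsf Nv\in\mathcal C$.

For \eqref{eq:run} we prove by induction on $l\ge0$ that $v^{(l)}\in\mathcal C$ and $v_0^{(l)}\ge rv_0^{(l-1)}$. In coordinates,
\[
 v_j^{(l)}=\theta^jv_j^{(l-1)}+\varepsilon\theta^{2j}v_j^{(l-2)}-\varepsilon\kappa\theta^j\sigma(v^{(l-2)}).
\]
At $j=0$, inequality \eqref{eq:c1} gives $v_0^{(l)}\ge v_0^{(l-1)}-r(1-r)v_0^{(l-2)}\ge rv_0^{(l-1)}$. The last term of the recursion is nonpositive. Summing positive and negative parts over $j\ge1$ gives
\[
 \sigma^+(v^{(l)})\le\alpha b_+v_0^{(l)},\qquad
 \sigma^-(v^{(l)})\le\Big[\alpha b_-+\frac{\varepsilon\lambda(1+b_+)}{r^2}\Big]v_0^{(l)}.
\]
Inequality \eqref{eq:c2} completes the induction.

\paragraph{Parameters for general $\lambda$.}
The condition $\theta\le\lambda/(1+\lambda+4\lambda^2)$ says that $s:=\kappa-1\ge4\lambda^2$. Choose
\[
 r=\frac12,\qquad b_-=\frac s{1+\kappa},\qquad b_+=\theta^2+\frac{2\lambda}s .
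\]
Then $\mu=1+s/2$, and \eqref{eq:c3} holds with equality. Note that
\[
 \theta=\frac\lambda{\kappa+\lambda}\le\lambda,\qquad
 \varepsilon=\frac{\lambda^2}{(\kappa+2\lambda)^2(1+\theta^2)}.
\]
Using $\lambda^2\le s/4$, we bound the left side of \eqref{eq:c1} by
\[
 \frac{s^2+2\lambda\kappa+\kappa s\theta^2}{4(\kappa+2\lambda)^2(1+\theta^2)}\le\frac14 .
\]
For \eqref{eq:c2}, the same bound gives
\[
 4\varepsilon\lambda(1+b_+)\le\frac{\lambda s+2\lambda^2}{(\kappa+2\lambda)^2}
 \le\frac{s(1+2\lambda)}{2(\kappa+2\lambda)^2}\le\frac s{2(\kappa+2\lambda)}.
\]
On the other hand, $\alpha=2\theta+4\varepsilon\theta^2$ and $1+2\theta^2\le\kappa$, so
\[
 (\kappa+2\lambda)(1-\alpha)\ge\kappa-\frac{2\lambda^2(1+2\theta^2)}{\kappa+\lambda}
 \ge\kappa-\frac s2=\frac{1+\kappa}2 .
\]
Thus $b_-(1-\alpha)\ge s/[2(\kappa+2\lambda)]$, which proves \eqref{eq:c2}.

\paragraph{Parameters for $\lambda=1$.}
For $\theta\le0.28$ take $(r,b_+,b_-)=(0.77,0.8,0.22)$. With $\eta=\theta/(1+\theta)$, the left side of \eqref{eq:c1} is at most $\eta(1.8-4.6\eta)<0.1761$, and the right side is $0.1771$. We also have $\varepsilon<0.0444$, $\alpha<0.37$, $\kappa>2.571$ and $\mu<1.283$. The left side of \eqref{eq:c2} is below $0.080$ and the right side is above $0.082$. The left side of \eqref{eq:c3} is below $1.023$ and the right side is above $1.030$.

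\subsection{Failure of the covering formula beyond the threshold}\label{app:sharp}
Let $1/4<\delta<1/2$ and choose $l$ with $U_l<0$. In a path $G$ of length $k$, place $n=\lfloor k/(l+4)\rfloor$ windows $J_1,\ldots,J_n$ of $l+3$ positions, with one unused position between successive windows. For $\eta>0$ put
\[
 \phi(x)=\prod_{i=1}^n\big(1+\eta\,\one\{x_{J_i}=10^{l+1}1\}\big)\ge1 .
\]
The transform in Proposition~\ref{prop:weight} acts separately on each position. Hence $\hat\phi(z)=(1-u)^{|z|}\prod_i(1+\eta\chi_i(z))$, where
\[
 \chi_i(z)=\frac{\one\{z\text{ contains both ends of }J_i\}}{(1-u)^2}
           \Big(\frac{-u}{1-u}\Big)^{|z\cap J_i|-2}.
\]
Draw $z\in S$ with probability proportional to $t^{|z|}$. Equation~\eqref{eq:inverse} becomes
\[
 \phi^\tr A^{-1}\phi=\Ind(G,t)\;\E\prod_{i=1}^n(1+\eta\chi_i(z))^2 .
\]

Condition on $z$ through the end of $J_{i-1}$. The remaining free positions form a path that contains $J_i$, and $z$ has the same type of law there. Deleting one vertex decreases $\Ind(\cdot,t)$ by a factor of at most $1+t$. Both ends of $J_i$ are thus occupied with conditional probability at least $t^2(1+t)^{-6}$. Given this event, the free interior of $J_i$ is a path $G'$ on $l-1$ vertices. Since $tu/(1-u)=\delta$, the conditional mean of $\chi_i$ is then $U_l/[(1-u)^2\Ind(G',t)]<0$.

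There are therefore constants $0<c<C$, independent of $k$ and $i$, such that $|\chi_i|\le C$ and the mean of $\chi_i$ given the earlier windows is at most $-c$. With $\eta=c/C^2$, successive conditioning bounds the expected product by $(1-c^2/C^2)^n$. By \eqref{eq:test},
\[
 f^*(\tau)\le\Phi(\tau)+\frac{\ln(1-c^2/C^2)}{l+4}<\Phi(\tau).
\]

\section{Proof of the inversion lemma}\label{app:invert}
Write $\Xi_J=\Xi(\mathbf u_J)$ and $\zeta_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Xi_{J'}$. Then $\Xi_J=\sum_{J'\subseteq J}\zeta_{J'}$, and $\zeta_{J\cup J'}=\zeta_J\zeta_{J'}$ for separated sets. On the original polydisc, $\|\zeta_J\|\le(2C)^{|J|}$. Also $\zeta_J=0$ if $u_i=0$ for some $i\in J$. Apply the Schwarz lemma in each variable, after composing with a linear functional of norm one. On the smaller polydisc this gives
\[
 \|\zeta_J\|\le(2/C_\Delta)^{|J|}.
\]

We prove invertibility and the ratio bound by induction on $|J|$. The ratio bound for a set $J'$ implies $\|\Xi_{J'}^{-1}\Xi_{J'\setminus\{j\}}\|\le2$ for $j\in J'$. Fix $i\in J$ and group the subsets of $J$ that contain $i$ by their component $\gamma$ at $i$. This gives
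\[
 \Xi_J=\Xi_{J\setminus\{i\}}+\sum_{\gamma:\ i\in\gamma\subseteq J}\Xi_{J\setminus N[\gamma]}\,\zeta_\gamma .
\]
Remove the vertices of $N[\gamma]$ from $J\setminus\{i\}$ one at a time. Then $\Xi_{J\setminus\{i\}}^{-1}\Xi_{J\setminus N[\gamma]}$ is an ordered product of at most $(\Delta+1)|\gamma|$ factors, each of norm at most $2$. At most $\Delta^{2n}$ connected sets of size $n$ contain $i$. Therefore
\[
 \|\Xi_{J\setminus\{i\}}^{-1}\Xi_J-1\|
 \le\sum_{n\ge1}\Big(\frac{2^{\Delta+2}\Delta^2}{C_\Delta}\Big)^n=\sum_{n\ge1}3^{-n}=\frac12 .
\]
In particular $\Xi_J$ is invertible. Removing all vertices of $J$ in turn gives $\|\Xi_J^{-1}\|\le2^{|J|}$.

\begin{thebibliography}{99}\small
\bibitem{kri} B.~Krishnamachari, ``A block hierarchy for rate--distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.
\bibitem{berger71} T.~Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
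\bibitem{gray70} R.~M. Gray, ``Information rates of autoregressive processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.
\bibitem{gray71} R.~M. Gray, ``Rate distortion functions for finite-state finite-alphabet Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~17, 1971.
\bibitem{avram} F.~Avram and T.~Berger, ``On critical distortion for Markov sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{hajek} B.~Hajek and T.~Berger, ``A decomposition theorem for binary Markov random fields,'' \emph{Ann. Probab.}, vol.~15, 1987.
\bibitem{newman} C.~M. Newman, ``Decomposition of binary random fields and zeros of partition functions,'' \emph{Ann. Probab.}, vol.~15, 1987.
\bibitem{bd} L.~A. Bassalygo and R.~L. Dobrushin, ``Epsilon-entropy of a Gibbs field,'' \emph{Probl. Peredachi Inf.}, vol.~23, 1987.
\bibitem{blahut} R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
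\bibitem{jalali} S.~Jalali and T.~Weissman, ``New bounds on the rate-distortion function of a binary Markov source,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.
\bibitem{han} G.~Han and B.~Marcus, ``Asymptotics of input-constrained binary symmetric channel capacity,'' \emph{Ann. Appl. Probab.}, vol.~19, 2009.
\bibitem{leinster} T.~Leinster, ``The magnitude of metric spaces,'' \emph{Doc. Math.}, vol.~18, 2013.
\bibitem{lm} T.~Leinster and M.~W. Meckes, ``The magnitude of a metric space: from category theory to geometric measure theory,'' arXiv:1606.00095, 2016.
\bibitem{bk} R.~Bottinelli and T.~Kaiser, ``Magnitude homology, diagonality, medianness, K\"unneth and Mayer--Vietoris,'' arXiv:2003.09271, 2020.
\bibitem{lindstrom} B.~Lindstr\"om, ``Determinants on semilattices,'' \emph{Proc. Amer. Math. Soc.}, vol.~20, 1969.
\bibitem{shearer} J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, 1985.
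\bibitem{ss} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, 2005.
\bibitem{dobrushin} R.~L. Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol.~177, 1996.
\bibitem{kv} V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{fvy} A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Generalized sphere packing bound,'' arXiv:1401.6496, 2014.
\end{thebibliography}
\end{document}
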